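# Beyond Empirical Processes: A Short Proof of Asymptotic Normality for Variational Inequality Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The variational inequality (VI) estimator fits a generalized linear model without differentiating the link function. Zhu, Lee and Xie proved that it is asymptotically normal under a strong Minty condition, even when the inverse link is only Lipschitz and is not monotone. Their proof uses bracketing numbers, a Donsker theorem and asymptotic equicontinuity. We prove the full theorem from dominated convergence, the law of large numbers, the central limit theorem and Slutsky's lemma. Secant slopes turn the estimating equation into an exact linear system. Because the estimator is symmetric in the sample, the convergence of this system reduces to a limit at a single observation. No supremum over parameters is taken anywhere. We also prove the accompanying finite-sample bound directly, with the dimension removed from its logarithm.

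## 1 Introduction

A generalized linear model (GLM) writes the conditional mean of a response as a known function of a linear predictor [13]. The VI estimator of Juditsky and Nemirovski [7] fits such a model by making the residuals orthogonal to the covariates. The resulting equation contains no derivative of the link, so it remains meaningful for links with corners.

Inference with this estimator rests on the main distributional theorem of Zhu, Lee and Xie [19, Theorem 4.7], a central limit theorem with sandwich covariance. The difficulty in proving it is that the sample operator has to be linearized at a point that depends on the sample. Corners rule out the usual Taylor argument, and non-monotone links rule out convexity arguments. The proof in [19] therefore controls an empirical process uniformly near the true parameter.

In this paper, we show that uniform control is unnecessary. The linearization error is governed by an average of $N$ terms. These terms are dependent, but they have the same distribution. It is enough to show that the first one tends to zero in mean, and this follows from the definition of a derivative and dominated convergence.

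**Contributions.** We give a self-contained proof of [19, Theorem 4.7], including the existence and invertibility of the Jacobian in its statement (Section 4.2). The proof consists of one short lemma and three steps. It uses no concentration inequality, covering argument or uniform law of large numbers. It needs the empirical Minty condition only with probability tending to one, which is weaker than the hypothesis stated in [19]. Separately, we recover the finite-sample bound [19, Theorem 4.3] in a slightly stronger form (Section 4.1). No result of [19] is used in either proof.

## 2 Background and Problem Setup

This section defines the estimator and reviews the available arguments. Conventions are collected in Appendix A.

**The VI estimator.** Let $(x^i,y^i)$, $i\ge1$, be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$. Put $\tilde x=[1;x]$, and write $h=g^{-1}$ for the inverse link. For $\beta\in\mathbb R^{d+1}$ define

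$$
V_{(x,y)}(\beta)=\big(h(\tilde x^\top\beta)-y\big)\tilde x,\qquad
V(\beta)=\mathbb E\,V_{(x,y)}(\beta),\qquad
V_N(\beta)=\frac1N\sum_{i=1}^N V_{(x^i,y^i)}(\beta).
$$

The solutions of an unconstrained variational inequality are the zeros of its operator. The target $\beta^\star$ and the estimator $\hat\beta_N$ are thus given by $V(\beta^\star)=0$ and $V_N(\hat\beta_N)=0$.

**The empirical process proof.** In [19], the rate $N^{-1/2}$ comes from Hoeffding's inequality and a union bound. The population operator is then linearized, which leaves the remainder

$$
(V_N-V)(\hat\beta_N)-(V_N-V)(\beta^\star).
$$

To show that this is $o_p(N^{-1/2})$, the authors bound the bracketing numbers of a class of Lipschitz increments, apply a Donsker theorem, and invoke asymptotic equicontinuity. The textbook theorem for Lipschitz estimating equations [18, Theorem 5.21] rests on the same tools.

**Relation to prior work.** The elementary proofs of asymptotic normality that we know of need hypotheses that are absent here. Taylor and fixed-point arguments [10, 14] differentiate the sample operator throughout a neighborhood of $\beta^\star$. Convexity arguments [4, 6, 15] require a monotone operator. A recent short treatment of non-smooth equations [3] keeps equicontinuity as an assumption.

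Both of our ingredients have precedents. Describing a derivative by a continuous secant slope is Carathéodory's formulation [11]. Difference quotients of the population equation appear in the work of Boos and Serfling on M-estimates [1], and [19, Lemma C.4] uses secants of $h$ to check the Minty condition. The symmetry step is closest to Lafaye de Micheaux and Ouimet [12, Section 2]. They use the equality in law of the summands to prove an $L^1$ law of large numbers for observations translated by a consistent estimator. Our contribution is to apply this device to the secant matrices of the estimating equation, so that a law of large numbers replaces the equicontinuity estimate at scale $N^{-1/2}$.

Once secant matrices are introduced, one could also finish with the plug-in law of large numbers in [14, Lemma 4.3]; see also [5]. That route passes through suprema over shrinking balls. One must show that these are measurable and small in mean, and choose deterministic radii that contain the estimator with high probability. Symmetry removes all of these steps.

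## 3 From a Function Class to One Observation

**An exact expansion.** Let $\mathcal K$ be the set where $h$ is not differentiable, and set $h'=0$ on $\mathcal K$. For $u\in\mathbb R^{d+1}$, write $z=\tilde x^\top\beta^\star$ and $t=\tilde x^\top u$. Define the *secant matrix*

$$
S(x,u)=s(x,u)\,\tilde x\tilde x^\top,\qquad
s(x,u)=\begin{cases}\dfrac{h(z+t)-h(z)}{t},&t\ne0,\\[2mm] h'(z),&t=0.\end{cases}
$$

In both cases $h(z+t)-h(z)=s(x,u)\,\tilde x^\top u$. Multiplying by $\tilde x$ gives

$$
V_{(x,y)}(\beta^\star+u)=V_{(x,y)}(\beta^\star)+S(x,u)\,u. \tag{1}
$$

This identity has no remainder and requires no smoothness.

**Symmetry.** Averaging (1) at $u=\hat\beta_N-\beta^\star$ turns the estimating equation into a linear system whose matrix is $N^{-1}\sum_i S(x^i,u)$. Each summand depends on the whole sample through $u$. However, reordering the sample does not change $u$, so the differences $S(x^i,u)-S(x^i,0)$ all have the same law. The mean norm of their average is therefore at most the mean norm of the first. Table 1 shows what this replaces.

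*Table 1: Ingredients of the two proofs of asymptotic normality.*

| Step | Proof in [19] | Present proof |
|---|---|---|
| Rate $N^{-1/2}$ | Hoeffding's inequality and a union bound | The central limit theorem, which is needed anyway |
| Expansion | Linearization with two remainders | Identity (1) |
| Random argument | Covering and bracketing numbers, Donsker theorem, equicontinuity | Equality in law and dominated convergence |
| Jacobian of $V$ | A separate limiting argument | The same dominated convergence |

## 4 Statistical Guarantees

We now state the finite-sample (Section 4.1) and asymptotic (Section 4.2) results. Their proofs are in Appendix C.

**Assumption 4.1.** There are constants $L,R,\mu>0$ and $M\ge1$ with the following properties.

1. The function $h$ is $L$-Lipschitz.
2. Almost surely, $|h(\tilde x^\top\beta^\star)-y|\le R$.
3. Almost surely, $\max_j|x_j|\le M$.
4. We have $V(\beta^\star)=0$ and
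$$
\langle V(\beta),\beta-\beta^\star\rangle\ge\mu\|\beta-\beta^\star\|^2\quad\text{for all }\beta. \tag{2}
$$
Moreover, $\mathbb P(E_N)\to1$, where $E_N$ is the event that $V_N$ has a zero $\hat\beta_N$ satisfying
$$
\langle V_N(\beta),\beta-\hat\beta_N\rangle\ge\mu\|\beta-\hat\beta_N\|^2\quad\text{for all }\beta. \tag{3}
$$

On $E_N$, inequality (3) shows that $V_N$ has no other zero. Off $E_N$, the estimator may be any measurable function of the sample.

**Remark 4.2 (The empirical Minty condition).** Assumption 4.1 of [19] imposes (3) outright, with no exceptional event, and so implies ours. We allow an exceptional event because, for $d\ge1$, condition (3) fails with positive probability at every sample size (Appendix B).

### 4.1 Finite-sample estimation error

The first result bounds the error at a fixed sample size.

**Theorem 4.3 (Estimation error).** *Under Assumption 4.1, for every $N$ and every $\epsilon\in(0,1)$,*

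$$
\mathbb P\left(E_N\cap\left\{\|\hat\beta_N-\beta^\star\|>\frac{RM}{\mu}\sqrt{\frac{2(d+1)\ln(2/\epsilon)}{N}}\right\}\right)\le\epsilon.
$$

This contains [19, Theorem 4.3], which has $\ln(2(d+1)/\epsilon)$ in place of $\ln(2/\epsilon)$. The improvement comes from the known dimension-free form of Hoeffding's inequality [8, 16], whose short proof we include. Nothing in Section 4.2 depends on this theorem.

### 4.2 Asymptotic normality

The only smoothness required is the following condition, which is [19, Assumption 4.5].

**Assumption 4.4.** $\mathbb P(\tilde x^\top\beta^\star\in\mathcal K)=0$.

It makes the secant matrix continuous in mean at $u=0$, whatever the dependence between $u$ and $x$.

**Lemma 4.5 (Continuity of secants).** *Let Assumptions 4.1 and 4.4 hold.*

*(a) If random vectors $u_n$, defined on the same probability space as $x$, tend to $0$ in probability, then*

$$
\mathbb E\,\|S(x,u_n)-S(x,0)\|\to0.
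$$

*(b) The operator $V$ is differentiable at $\beta^\star$, and its Jacobian is*

$$
J:=\mathbb E\,S(x,0)=\mathbb E\big[h'(\tilde x^\top\beta^\star)\,\tilde x\tilde x^\top\big]\succeq\mu I.
$$

Applying part (a) at the first observation gives the main theorem.

**Theorem 4.6 (Asymptotic normality; [19, Theorem 4.7]).** *Let Assumptions 4.1 and 4.4 hold, and put*

$$
\Gamma=\mathbb E\big[(y-h(\tilde x^\top\beta^\star))^2\,\tilde x\tilde x^\top\big].
$$

*Then $\hat\beta_N$ is $\sqrt N$-consistent, and*

$$
\sqrt N(\hat\beta_N-\beta^\star)\ \xrightarrow{d}\ \mathcal N\big(0,\ \nabla V(\beta^\star)^{-1}\,\Gamma\,\nabla V(\beta^\star)^{-\top}\big).
$$

The proof does not need $\Gamma$ to be positive definite, as [19] assumes. It uses the bounds $R$ and $M$ only to ensure that $\mathbb E\|\tilde x\|^2$ and $\Gamma$ are finite, so these two moment conditions may replace them.

## 5 Discussion

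Each hypothesis has one role in the proof. The empirical Minty condition gives the rate and makes the estimator a well-defined symmetric function of the sample. The population Minty condition makes the Jacobian invertible. The Lipschitz bound dominates the secants, and Assumption 4.4 identifies their limit. Replacing $\tilde x$ by a fixed vector of basis features gives the same result for the additive models of [19, Section 6].

The argument does rely on identically distributed observations and a symmetric estimator. It does not cover discontinuous estimating equations, such as those of quantile regression, whose secants are not dominated. The convergence theorems for the iterative algorithms in [19, Section 5] are separate results and are not treated here.

## A Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix. We write $O_p(1)$ for a sequence bounded in probability and $o_p(1)$ for one tending to zero in probability.

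Besides dominated convergence, the proof of Theorem 4.6 uses four standard facts [9, 17, 18].

- Convergence in probability implies almost sure convergence along a subsequence.
- Averages of integrable i.i.d. variables converge in probability to their mean.
- If $\xi_i$ are centered i.i.d. vectors with finite covariance $\Gamma$, then $N^{-1/2}\sum_{i\le N}\xi_i\xrightarrow{d}\mathcal N(0,\Gamma)$.
- Adding an $o_p(1)$ term does not change a limit in distribution (Slutsky's lemma).

## B Properties of the Minty Event

This appendix concerns only the formulation of Assumption 4.1.

**Measurability.** Viewed as a set of samples, $E_N$ is closed, and $\hat\beta_N$ is continuous on it. Indeed, along a convergent sequence of samples in $E_N$, the zeros stay bounded by (4) below. Any limit point of these zeros is a zero for the limiting sample and satisfies (3), by continuity. Such a zero is unique, which gives both claims.

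**The event is never certain.** Let $d\ge1$. Choose $x_0$ in the support of $x$ and a unit vector $v$ orthogonal to $[1;x_0]$. With positive probability, $L(v^\top\tilde x^i)^2<\mu$ for all $i\le N$. On $E_N$, however,

$$
\mu\le\langle V_N(\hat\beta_N+v)-V_N(\hat\beta_N),v\rangle\le\frac LN\sum_{i=1}^N(v^\top\tilde x^i)^2.
$$

Hence $\mathbb P(E_N)<1$.

**Its probability can tend to one.** Suppose that all secant slopes of $h$ are at least $m>0$ and that $\Sigma=\mathbb E[\tilde x\tilde x^\top]$ is positive definite. Fix $0<\mu<m\lambda_{\min}(\Sigma)$. By (1) and the law of large numbers for $\tilde x\tilde x^\top$, the operator $V$ is $\mu$-strongly monotone, and so is $V_N$ with probability tending to one. (Identity (1) holds with any base point in place of $\beta^\star$.) A continuous, strongly monotone operator on $\mathbb R^{d+1}$ has a zero [2], so part 4 of Assumption 4.1 holds.

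## C Proofs for Section 4

Set $\Delta_N=\hat\beta_N-\beta^\star$ on $E_N$, and $\Delta_N=0$ otherwise. Taking $\beta=\beta^\star$ in (3) and applying the Cauchy–Schwarz inequality gives

$$
\mu\|\Delta_N\|\le\|V_N(\beta^\star)\|. \tag{4}
$$

This bound is trivially true off $E_N$ as well.

### Proof of Theorem 4.3

Let $a$ be a fixed vector and let $\xi$ be a centered random vector with $\|\xi\|\le c$. The variable $W=\|a\|^2+c^2+2\langle a,\xi\rangle$ is at least $\|a+\xi\|^2$. It lies in the interval $[(\|a\|-c)^2,(\|a\|+c)^2]$, and its mean is the midpoint. The function $\cosh\sqrt w=\sum_k w^k/(2k)!$ is increasing and convex for $w\ge0$. Bounding it by its chord over this interval yields

$$
\mathbb E\cosh\|a+\xi\|\le\tfrac12\big[\cosh(\|a\|-c)+\cosh(\|a\|+c)\big]=\cosh\|a\|\cdot\cosh c.
$$

The vectors $V_{(x^i,y^i)}(\beta^\star)$ are independent and centered, with norm at most $b=\sqrt{d+1}\,RM$. Multiply them by $\lambda>0$ and add them one at a time, conditioning on the previous ones. This gives

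$$
\mathbb E\cosh\big(\lambda N\|V_N(\beta^\star)\|\big)\le(\cosh\lambda b)^N\le e^{N\lambda^2b^2/2}.
$$

Since $\cosh w\ge e^w/2$, Markov's inequality with $\lambda=r/b^2$ shows that

$$
\mathbb P(\|V_N(\beta^\star)\|>r)\le2e^{-Nr^2/(2b^2)}\qquad(r>0).
$$

Take $r=b\sqrt{2\ln(2/\epsilon)/N}$ and apply (4). ∎

### Proof of Lemma 4.5

(a) By Assumption 4.4 and the definition of a derivative, $u\mapsto S(x,u)$ is almost surely continuous at $0$. Also, $\|S(x,u)\|\le L\|\tilde x\|^2$ for every $u$, and this bound is integrable. Every subsequence of $(u_n)$ has a further subsequence tending to $0$ almost surely. Along it, dominated convergence gives $\mathbb E\|S(x,u_n)-S(x,0)\|\to0$. Hence the whole sequence converges.

(b) Taking expectations in (1) gives $V(\beta^\star+u)=\mathbb E[S(x,u)]\,u$. By (a) for deterministic sequences, $\mathbb E\,S(x,u)\to J$ as $u\to0$. Therefore $\nabla V(\beta^\star)=J$.

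For a unit vector $v$ and $\tau>0$, inequality (2) at $\beta^\star+\tau v$ reads $v^\top\mathbb E[S(x,\tau v)]v\ge\mu$. Letting $\tau\to0$ gives $J\succeq\mu I$. ∎

### Proof of Theorem 4.6

*Step 1: the rate.* The vectors $V_{(x^i,y^i)}(\beta^\star)$ are i.i.d. and centered, with finite covariance $\Gamma$. Thus

$$
G_N:=\sqrt N\,V_N(\beta^\star)\xrightarrow{d}\mathcal N(0,\Gamma).
$$

By (4), $\sqrt N\Delta_N=O_p(1)$. In particular, $\Delta_N\to0$ in probability.

*Step 2: the secant matrix converges.* Let

$$
A_N=\frac1N\sum_{i=1}^NS(x^i,\Delta_N),\qquad J_N=\frac1N\sum_{i=1}^NS(x^i,0).
$$

Exchanging observations $1$ and $i$ preserves the law of the sample. It also leaves $V_N$ unchanged, and hence leaves $E_N$ and $\Delta_N$ unchanged. So $(x^i,\Delta_N)$ has the same law as $(x^1,\Delta_N)$. By the triangle inequality and Lemma 4.5(a),

$$
\mathbb E\|A_N-J_N\|\le\mathbb E\|S(x^1,\Delta_N)-S(x^1,0)\|\to0.
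$$

The law of large numbers gives $J_N\to J$ in probability. Therefore $A_N-J=o_p(1)$.

*Step 3: the limit.* On $E_N$, averaging (1) at $u=\Delta_N$ gives $0=V_N(\beta^\star)+A_N\Delta_N$. Equivalently,

$$
\sqrt N\,J(\hat\beta_N-\beta^\star)=-G_N-(A_N-J)\sqrt N\Delta_N.
$$

The last term is $o_p(1)$ by Steps 1 and 2. Since $\mathbb P(E_N)\to1$ and $J=\nabla V(\beta^\star)$ is invertible by Lemma 4.5(b), we obtain

$$
\sqrt N(\hat\beta_N-\beta^\star)=-J^{-1}G_N+o_p(1)\ \xrightarrow{d}\ \mathcal N\big(0,\ J^{-1}\Gamma J^{-\top}\big).
$$

This also shows that $\hat\beta_N$ is $\sqrt N$-consistent. ∎
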